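# The Optimal Worst-Case Guarantee for Two-Phase Paper Reviewing

Claude

*Autonomous unpublished manuscript*

## Abstract

In two-phase reviewing, every paper gets $\ell_1$ reviewers, and a fraction $\beta$ of the papers later get $\ell_2$ new ones. How much assignment similarity must be lost because the first assignment is made before these papers are known? We allow any nonnegative similarity matrix and any second-phase set that does not depend on the strategy's random choices. We compare expected similarity with that of an oracle that knows the set, as the number of papers grows. Let $\rho=\ell_1/(\ell_1+\ell_2)$.

For all paper and reviewer loads, an efficient strategy attains a fraction $2\sqrt\rho/(1+\sqrt\rho)$ of the oracle's similarity. This is $2\sqrt2-2\approx0.828$ when $\ell_1=\ell_2$, whereas splitting reviewers at random cannot guarantee more than $3/4$. The fraction is best possible at every load when there is no surplus capacity and $\beta\le\rho^{3/2}/(1+\rho^{3/2})$. For every $\beta$ and every surplus, we determine the best possible fraction in the limit of large reviewer loads. We also prove that, for a uniformly random second phase and unit loads, the best reviewer split is NP-hard to approximate within some constant factor.

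## 1 Introduction

Large conferences match reviewers to papers by maximizing total similarity, and many now do so twice. At AAAI 2021, each paper first received two reviewers, and the surviving papers received two more [2]. Capacity spent in the first stage is unavailable in the second, so the first assignment has to anticipate which papers will survive.

Jecmen, Zhang, Liu, Fang, Conitzer and Shah [1] formulated this problem and proposed *random split*, which holds back a uniformly random set of reviewers. On real data it comes close to an oracle that knows the second-stage papers. They proved guarantees for two classes of similarity matrices, assuming unit loads and a uniformly random second stage. They list both assumptions as limitations. We ask what the best strategy can guarantee with no such assumptions.

**Motivation 1: The second stage need not be a random sample.** A whole subject area may score well, or may attract disputed reviews. Second-stage demand then concentrates on a few experts. Program chairs can fix the number of papers that advance, but they rarely have a reliable distribution for which ones will.

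**Motivation 2: Returning papers have been seen before.** In general two-stage weighted matching, no strategy can guarantee more than half of the oracle's value. To see this, take one reviewer, a first-stage paper of weight $\epsilon$, and a second-stage paper of weight $1$ that appears with probability $\epsilon$. Peer review excludes this example, because every second-stage paper also needs reviewers in the first stage. We determine what this structure is worth.

**Problem outline.** A strategy sees the similarities, the loads and $\beta$, and chooses a possibly random first-stage assignment. The second-stage set is then revealed and is assigned optimally from the remaining capacity. The strategy's *ratio* is the fraction of the oracle's similarity that it guarantees in expectation, for every matrix and every fixed second-stage set, in large conferences. The answer lies between the harmonic and arithmetic means of $1$ and $\sqrt\rho$:
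$$\alpha_H=\frac{2\sqrt\rho}{1+\sqrt\rho},\qquad \alpha_A=\frac{1+\sqrt\rho}{2}.$$

| $(\ell_1,\ell_2)$ | Random split, at most | Our strategy, $\alpha_H$ | Any strategy, at most $\alpha_A$ |
|---|---|---|---|
| (2, 2) | 0.750 | 0.828 | 0.854 |
| (3, 2) | 0.800 | 0.873 | 0.887 |
| (2, 1) | 0.833 | 0.899 | 0.908 |
| (3, 1) | 0.875 | 0.928 | 0.933 |

*Table 1: Bounds on the ratio, valid for every reviewer load and every $\beta\in(0,1)$.*

**Contributions.** First, we prove that the objective of [1], with unit loads and a uniformly random second stage, is NP-hard to approximate within some constant factor (Section 4). Hardness was known only for a variant with three prescribed second-stage sets.

Second, we give an efficient strategy with ratio $\alpha_H$ for all loads (Section 5.1).

Third, we prove an explicit upper bound $\alpha^*\in[\alpha_H,\alpha_A]$ on the ratio of every strategy (Section 5.2). It equals $\alpha_H$ when there is no surplus capacity and $\beta\le\rho^{3/2}/(1+\rho^{3/2})$. So for each choice of loads, the best guarantee valid for all conferences is exactly $\alpha_H$.

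Fourth, we show that $\alpha^*$ is attained as the reviewer load grows, for every $\beta$ and every surplus (Section 6). With equal stage loads and no surplus,
$$\alpha^*=\begin{cases}2\sqrt2-2, & 0<\beta\le\beta_0\approx0.261,\\[3pt] \dfrac{1+2\beta+5\beta^2}{1+4\beta+3\beta^2}, & \beta_0\le\beta\le\beta_1\approx0.445,\\[8pt] (2+\sqrt2)/4, & \beta_1\le\beta<1.\end{cases}$$

## 2 Related Work

The closest work is [1]. For unrestricted matrices, the only guarantee discussed there is a factor of $1/2$, which optimizing the first stage alone already achieves. Maximizing total similarity is the standard approach to paper assignment [3]. Recent work addresses scalable and robust assignment [4] and the choice of which papers should get extra reviews [5]. We take that choice as given.

Two-stage matching has mostly been studied with unrelated batches. Lee and Singla [6] consider unweighted edges arriving in batches. Feng, Niazadeh and Saberi [7] obtain the optimal ratio $3/4$ when weights depend only on the offline vertex, which here would mean only on the reviewer. Pollner, Saberi and Wikum [8] obtain $2\sqrt2-2$ for edge weights and a known distribution. The number coincides with ours at equal loads, but their benchmark is the best online algorithm. Ours is the oracle, and we use no distribution. We are not aware of an earlier tight bound for demand that returns.

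Worst-case protection of capacity for later demand is studied in revenue management by Ball and Queyranne [9]. Balseiro, Kroer and Kumar [10] study allocation over a horizon known only to lie in an interval. Our second counterexample is a hedging instance of the kind used in those works.

Two standard ideas enter our proofs. Planning from the marginals of an offline optimum is common in online stochastic matching [11], and such marginals can be realized by lotteries over assignments [12, 13]. Turning responses to known distributions into a worst-case strategy by online learning follows [14, 15].

## 3 Problem Formulation

There are $n$ papers, $m$ reviewers and similarities $S_{rp}\ge0$. For a set $A$ of reviewer-paper pairs, $S(A)$ denotes its total similarity and $A(r)$ the number of its pairs that contain $r$.

A first-stage assignment gives each paper exactly $\ell_1\ge1$ reviewers. A second-stage assignment gives exactly $\ell_2\ge1$ new reviewers to each paper in a set $\mathcal P_2$ of size $\beta n$, where $0<\beta<1$. Each reviewer gets at most $L$ papers over both stages. A *partial* assignment may give papers fewer reviewers.

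Neither the strategy nor the oracle may use a pair in both stages. The oracle in [1] omits this restriction, which is automatic when $L=1$. When $L=1$, choosing a first-stage assignment also amounts to splitting the reviewers. When $L>1$, a reviewer may serve in both stages.

Write $\ell=\ell_1+\ell_2$, $\rho=\ell_1/\ell$ and $\sigma=\sqrt\rho$. Define
$$\kappa=\frac{Lm-\ell_1n}{\ell_2\beta n}\ge1,\qquad \omega=\frac{\ell\beta n}{Lm}=\frac{\beta}{\rho+\kappa(1-\rho)\beta},\qquad \theta=1-\frac{\ell_1n}{Lm}=\kappa(1-\rho)\omega .$$
The *surplus factor* $\kappa$ compares the capacity left after stage one with the demand in stage two. Thus $\kappa=1$ means no surplus. The second-stage papers use a fraction $\omega$ of all capacity over both stages, and a fraction $\theta$ remains after stage one.

Let $V(A,\mathcal P_2)$ be the largest total similarity achievable after the first-stage assignment $A$. The oracle obtains $V^*(\mathcal P_2)=\max_AV(A,\mathcal P_2)$. A strategy has **ratio** $\gamma$ if its random choice of $A$ satisfies
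$$\mathbb E\,V(A,\mathcal P_2)\ge(\gamma-o(1))\,V^*(\mathcal P_2)$$
uniformly over all $S$ and all $\mathcal P_2$ of size $\beta n$. Here $n\to\infty$ with $\ell_1,\ell_2,L,\beta,\kappa$ fixed, through values for which $\beta n$ and $m$ are integers. We call a strategy *efficient* if it needs polynomially many flow computations and convex quadratic programs.

Our bounds use the function
$$h_\kappa(a)=\frac{\rho+\kappa(1-\rho)a^2}{\rho+(1-\rho)a},\qquad\text{and we set}\qquad \alpha^*=\min\Big\{\alpha_A,\ \min_{\omega\le a\le1}h_\kappa(a)\Big\}.$$
Direct expansion gives
$$h_1(a)-\alpha_H=\frac{(1-\sigma)\big((1+\sigma)a-\sigma\big)^2}{(1+\sigma)\big(\rho+(1-\rho)a\big)}\ge0. \tag{1}$$
Since $h_\kappa\ge h_1$, we have $\alpha_H\le\alpha^*\le\alpha_A$.

## 4 Hardness

If the distribution of $\mathcal P_2$ were known, one could try to compute the best strategy for each instance. This is hard even in the simplest setting of [1].

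**Theorem 1.** *Let $L=\ell_1=\ell_2=1$ and $m=(1+\beta)n$, and let $\mathcal P_2$ be a uniformly random set of $\beta n$ papers. For each rational $\beta\in(0,1)$ there is an $\epsilon>0$ such that it is NP-hard to find a reviewer split whose expected similarity is at least $1-\epsilon$ times that of the best split.*

*Proof sketch.* The vertices of a cubic graph become reviewers and its edges become papers. We tune the similarities so that saving one reviewer yields a small profit, which is erased if a neighbor is also saved. Good splits then correspond to large independent sets. ∎

Appendix B.1 gives the details.

## 5 Our Approach: Standby Reviewers

Our strategy chooses a first-stage assignment together with *standby reviewers*. A standby reviewer keeps one slot free for one particular paper. We first build a plan for a given forecast of the oracle's behavior, and then remove the need for a forecast.

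A **forecast** is a triple $z=(a,u,d)$ satisfying
$$0\le u_{rp}\le1-a_p,\qquad 0\le d_{rp}\le a_p,\qquad \sum_pa_p=\beta n,$$
$$\sum_ru_{rp}=\ell_1(1-a_p),\qquad \sum_rd_{rp}=\ell a_p,\qquad \sum_p(u_{rp}+d_{rp})\le L.$$
Read $a_p$ as the probability that $p$ advances. Read $d_{rp}$ as the probability that $p$ advances and the oracle gives it reviewer $r$ in some stage. Read $u_{rp}$ as the probability that $p$ does not advance and gets $r$. The value of $z$ is $v(z)=\sum_{r,p}S_{rp}(u_{rp}+d_{rp})$.

A set $\mathcal P_2$ and its oracle assignment define a $0/1$ forecast $z^*=(a^*,u^*,d^*)$, which we call the **outcome**. It satisfies $v(z^*)=V^*(\mathcal P_2)$.

### 5.1 A Guarantee for All Loads

**Theorem 2.** *For all $\ell_1,\ell_2,L\ge1$, $\beta\in(0,1)$ and $\kappa\ge1$, there is an efficient strategy with ratio $\alpha_H$.*

*Proof sketch.* Give each paper the reviewer capacity that the forecast assigns to it on average. Use $\ell_1$ units immediately and keep the rest on standby. If the forecast is correct, paper $p$ collects a fraction $h_1(a_p)\ge\alpha_H$ of its forecast similarity. The plan's value is affine in the outcome, so online gradient descent finds a mixture of forecasts that works for every outcome. ∎

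Appendix B.2 gives the details.

### 5.2 Counterexamples

**Theorem 3.** *For all $\ell_1,\ell_2,L\ge1$, $\beta\in(0,1)$ and $\kappa\ge1$, no strategy has ratio greater than $\alpha^*$. In particular, if $\kappa=1$ and $\beta\le\rho^{3/2}/(1+\rho^{3/2})$, the optimal ratio is exactly $\alpha_H$ for every $L$.*

*Proof sketch.* In the first instance, the conference consists of many separate areas, and a random fraction $a$ of them advance. The first stage leaves too little capacity to protect them all, which gives the bound $h_\kappa(a)$. In the second instance, a few experts can either serve mediocre matches now or wait for excellent matches that may not advance. This gives the bound $\alpha_A$. ∎

Appendix B.3 gives the details. Random split is limited by still simpler instances.

**Proposition 1.** *A strategy that saves each reviewer exclusively for stage two with the same probability $q$, chosen independently of $S$, and uses the others only in stage one, has ratio at most $\min\{1-q,\rho+q\}\le(1+\rho)/2$.*

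*Proof.* Let only one paper have nonzero similarities. If it has a single reviewer of similarity $1$ and does not advance, the strategy gets at most $1-q$ and the oracle gets $1$. If it has $\ell$ such reviewers and advances, the strategy gets at most $\ell_1+q\ell$ and the oracle gets $\ell$. ∎

For equal stage loads and the choice $q=\beta/(1+\beta)$ of [1], this bound tends to $1/2$ as $\beta\to0$ or $\beta\to1$.

## 6 Large Reviewer Loads

A reviewer with many slots can also keep a *flexible reserve*, to be spent on whichever papers advance. Combining this with standby slots closes the gap between Theorems 2 and 3 as $L$ grows.

### 6.1 Theoretical Bounds

**Theorem 4.** *Fix $\ell_1,\ell_2\ge1$, $\beta\in(0,1)$ and $\kappa\ge1$. There is a constant $C$ such that, for every $L\ge2$, an efficient strategy has ratio at least*
$$\alpha^*-C\sqrt{\frac{\log L}{L}}.$$
*Hence the optimal ratio tends to $\alpha^*$ as $L\to\infty$.*

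*Proof sketch.* We aim to use each pair with $\alpha^*$ times its forecast probability, and place as much of this as possible in stage one. The remainder needs standby slots or flexible reserve. The inequality $\alpha^*\le\alpha_A$ gives a size of flexible reserve that fits each reviewer's load. The inequalities $\alpha^*\le h_\kappa(a)$ give another size that fits the total capacity left after stage one. Each reviewer takes whichever needs fewer slots, so both constraints hold. A polymatroid argument prevents repeated pairs, and concentration controls the reviewer loads. ∎

Appendix B.4 gives the details.

### 6.2 Interpretation of Results

For large reviewer loads, the two instances in Theorem 3 account for the entire worst-case loss. Either too little capacity survives the first stage, or saving an expert forgoes a useful first-stage match. Recruiting more reviewers removes the first obstacle. With equal stage loads, this raises the guarantee by at most $0.026$. The second obstacle depends only on $\rho$, so the division of reviews between stages matters more. Moving from a $2+2$ process to a $3+1$ process raises the guarantee of Theorem 2 from $0.828$ to $0.928$, at the cost of more reviews for papers that do not advance.

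## 7 Conclusion

For every choice of loads, the best guarantee that holds across all large two-phase conferences is $2\sqrt\rho/(1+\sqrt\rho)$ of the oracle's similarity. For large reviewer loads, $\alpha^*$ gives the optimal guarantee at each second-stage fraction and surplus.

Several restrictions remain. For fixed $L$ outside the range named in Theorem 3, we do not determine the optimal ratio exactly. It lies in $[\alpha_H,\alpha^*]$. The second-stage set may be correlated with subject areas and paper quality in any way, but our guarantees do not cover dependence on the realized first-stage assignment. Our upper bounds use non-uniform second stages, so better ratios may be possible for uniform ones. Finally, when $L>1$ our strategies let reviewers work in both stages, so they do not apply to experiments that confine each reviewer to one condition.

# Appendices

## A Two Tools

Let $W$ be the largest similarity of a set of pairs with at most $L$ pairs per reviewer and $\ell$ per paper. Every $S_{rp}$ is at most $W$. The first lemma lets us work with partial assignments.

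**Lemma 1.** *Let $A_0$ be a partial first-stage assignment. Let $c_r\ge0$ be integers with $A_0(r)+c_r\le L$ and $\sum_rc_r\le Lm-\ell_1n$. For large $n$, we can efficiently compute a first-stage assignment $A$ with the following property. For every $\mathcal P_2$ and every partial second-stage assignment $B_0$ on $\mathcal P_2$ that is disjoint from $A_0$ and has $B_0(r)\le c_r$,*
$$V(A,\mathcal P_2)\ge S(A_0)+S(B_0)-O(W/n).$$

*Proof.* We first show how to complete one stage within reviewer quotas whose sum covers that stage's demand. Call $r$ and $p$ *linked* if the pair is currently in use in either stage.

Take a paper $p$ that is short of reviewers. If some reviewer with unused quota is not linked to $p$, add that pair. Otherwise at most $\ell$ reviewers have unused quota, so the total shortfall is at most $\ell L$. Let $r$ be one of them. The stage has at least $\beta n-\ell L$ pairs. At most $\ell L$ of these have a reviewer linked to $p$, and at most $\ell L$ have a paper linked to $r$. Among the others, choose $(r',p')$ of least similarity, which is at most $W/(\beta n-3\ell L)$. Replace it by $(r',p)$ and $(r,p')$.

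Each step lowers the shortfall by one, and at most $\ell L$ steps are replacements. The discarded pairs therefore have total similarity $O(W/n)$.

Obtain $A$ by completing $A_0$ within quotas $L-c_r$. Given $B_0$, drop its pairs that lie in $A$, since their similarity is already counted. Complete the rest within quotas $L-A(r)$, which sum to $\kappa\ell_2\beta n$. ∎

Take a set attaining $W$, keep the best $\ell_1$ pairs of each paper, and apply the lemma with $c=0$. This gives $V^*(\mathcal P_2)\ge(\rho-o(1))W$. Errors of order $W/n$ therefore do not affect ratios.

**Lemma 2.** *Suppose that for each forecast $z$ we can efficiently sample a first-stage assignment $A_z$ and compute an affine function $G_z$, with linear coefficients $O(W)$, such that:*

1. *$G_z(z)\ge\gamma\,v(z)$;*
2. *$\mathbb E\,V(A_z,\mathcal P_2)\ge G_z(z^*)-O(W/n)$ for every $\mathcal P_2$ with outcome $z^*$.*

*Then there is an efficient strategy with ratio $\gamma$.*

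*Proof.* Let $H_z=G_z-\gamma v$. Run projected online gradient descent on the polytope of forecasts, using the loss $H_{z_i}$ at the iterate $z_i$. On a convex set of diameter $D$, with gradients of norm at most $\Gamma$, the regret after $T$ steps is $O(D\Gamma\sqrt T)$ [15]. The dimension is $O(mn)$, so $D\Gamma=O(mnW)$. For $T=m^2n^4$ and every outcome $z^*$,
$$\frac1T\sum_iH_{z_i}(z^*)\ge\frac1T\sum_iH_{z_i}(z_i)-O(W/n)\ge-O(W/n).$$
Choose $i$ uniformly and output $A_{z_i}$. By property 2, its expected value is at least $\gamma V^*(\mathcal P_2)-O(W/n)$. ∎

## B Proofs

### B.1 Proof of Theorem 1

Maximum independent set in cubic graphs is NP-hard to approximate within some constant factor [16]. Take a cubic graph with $g$ vertices and edge set $E$. Set
$$\Lambda=\frac1{1-\beta},\qquad \pi=1-(1-\beta)^3,\qquad \eta=\frac{\beta(1-\beta)^6}{2},\qquad t=\frac{\pi-\eta}{1-(1-\pi)\beta}\in(0,1).$$
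Create a reviewer and a paper for each vertex $v$ and for each edge $e$. Reviewer $r_v$ has similarity $t$ with $p_v$, and similarity $1$ with $p_e$ for each edge $e$ at $v$. Reviewer $r_e$ has similarity $\Lambda$ with $p_e$. All other similarities are zero. Dividing by $\Lambda$ would place them in $[0,1]$.

Add zero-similarity papers and reviewers so that $n=O(g)$, $m=(1+\beta)n$, and $\beta n$ is an integer at least $5g/2$. Any subset of the original reviewers can then be saved.

We may let papers advance independently with probability $\beta$. This model can be coupled with the uniform one so that they differ in $O(\sqrt n)$ papers in expectation. The value of each split thus changes by $O(\sqrt n)$.

Moving $r_e$ from stage two to stage one loses at most $\beta\Lambda$ and gains at least $\Lambda-1=\beta\Lambda$. So we may assume that the saved original reviewers correspond to a vertex set $T$. The value of the split is
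$$\Lambda|E|+tg+F(T),\qquad F(T)=\mathbb E\,M(T)-t|T|,$$
where $M(T)$ is the optimal second-stage similarity.

For one vertex, $F(\{v\})=\pi+(1-\pi)\beta t-t=\eta$. Hence $F(T)=\eta|T|$ when $T$ is independent.

Now let $u$ and $v$ be adjacent. Always $M(\{u,v\})\le M(\{u\})+M(\{v\})$. With probability $2\eta$, their shared paper is the only one of their seven papers to advance, and then the two sides differ by $1$. So $F(\{u,v\})-F(\{u\})\le-\eta$. Matching value is submodular in the reviewer set (see [1, Appendix C]). Removing a vertex that has a neighbor in $T$ therefore increases $F$.

It follows that a split within $\epsilon'g$ of the optimum yields an independent set within $\epsilon'g/\eta$ of the maximum. The maximum independent set has size at least $g/4$, and the optimal split has value $O(g)$. The theorem follows. ∎

### B.2 Proof of Theorem 2

Fix a forecast and define
$$t_p=\frac{\rho}{\rho+(1-\rho)a_p},\qquad x_{rp}=t_p(u_{rp}+d_{rp}),\qquad y_{rp}=(1-t_p)(u_{rp}+d_{rp}).$$
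Then
$$\sum_rx_{rp}=\ell_1,\qquad \sum_ry_{rp}=\ell_2a_p\le\ell_2,\qquad x_{rp}+y_{rp}\le1,\qquad \sum_p(x_{rp}+y_{rp})\le L.$$
So $(x,y)$ is a flow in the following network. The source feeds each reviewer with capacity $L$. Reviewer $r$ feeds a node $(r,p)$ with capacity $1$. That node feeds two copies of $p$, the first of which absorbs exactly $\ell_1$ units and the second at most $\ell_2$.

By flow integrality, we can efficiently sample an integral flow $(X,Y)$ with mean $(x,y)$. Apply Lemma 1 with $A_0=X$, $c_r=Y(r)$, and $B_0$ the restriction of $Y$ to $\mathcal P_2$. This gives property 2 of Lemma 2 for
$$G_z(z^*)=\sum_{r,p}S_{rp}\,(x_{rp}+a_p^*\,y_{rp}).$$
Since $t_p+a_p(1-t_p)=h_1(a_p)\ge\alpha_H$ by (1), we have $G_z(z)\ge\alpha_Hv(z)$. Lemma 2 completes the proof. ∎

### B.3 Proof of Theorem 3

It suffices to give a distribution over $\mathcal P_2$ and compare the expected value of each fixed $A$ with that of the oracle. Unspecified similarities are zero. We describe partial oracle assignments, which Lemma 1 completes with vanishing relative loss.

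**The bound $h_\kappa(a)$.** Fix $a\in[\omega,1]$. If $a<\beta$, then $\omega<\beta$, so $Lm>\ell n$ and $\theta>1-\rho$. Thus $\kappa a\ge\kappa\omega>1$ and $h_\kappa(a)>1$, and there is nothing to prove.

Otherwise put $j=\lfloor\beta n/L\rfloor$ and $g=\lfloor j/a\rfloor$. Form $g$ disjoint areas, each with $L$ papers and $\ell$ reviewers, with similarity $1$ inside each area. There are enough papers because $a\ge\beta$, and enough reviewers because $a\ge\omega$. Advance $j$ uniformly random areas, together with fewer than $L$ further papers to reach size $\beta n$.

Let $N=gL=\beta n/a+O(1)$. The oracle obtains at least $N(\ell_1+a\ell_2)-o(n)$.

Any $A$ has similarity at most $N\ell_1$ and leaves exactly $\kappa\ell_2\beta n$ free slots. Each free slot belongs to an advancing area with probability at most $j/g=a+o(1)$. The further papers contribute $O(1)$. So the expected value of $A$ is at most
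$$N\ell_1+a\kappa\ell_2\beta n+o(n)=N(\ell_1+\kappa a^2\ell_2)+o(n).$$
The quotient tends to $h_\kappa(a)$.

**The bound $\alpha_A$.** Let $a=\sigma/(1+\sigma)$. Take $\ell$ experts. They have similarity $1$ with $L$ *strong* papers and similarity $a$ with $\ell L$ *weak* papers. With probability $a$ all strong papers advance, and otherwise none do. The rest of $\mathcal P_2$ consists of zero-similarity papers.

Suppose $A$ spends $i\le\ell_1L$ expert slots on strong papers and $k$ on weak papers. Its expected value is at most
$$i+ak+a(\ell L-i-k)\le\ell L\big((1-a)\rho+a\big)=\sigma\ell L.$$
Up to $o(1)$, the oracle obtains $\ell L$ if the strong papers advance, and $\ell_1L+a\ell_2L=\sigma\ell L$ otherwise. Its expectation is $\ell L\big(a+(1-a)\sigma\big)=2\sigma\ell L/(1+\sigma)$. The quotient tends to $(1+\sigma)/2$.

**The tight range.** Let $\kappa=1$. By (1), $\alpha^*=\alpha_H$ whenever $\omega\le\sigma/(1+\sigma)$. This condition rearranges to $\beta\le\sigma^3/(1+\sigma^3)$. Theorem 2 supplies the matching strategy. ∎

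### B.4 Proof of Theorem 4

Write $\gamma=\alpha^*$ and $x_+=\max(x,0)$. Define
$$b(a)=\gamma(1-\rho)-\frac{\rho(1-\gamma)}{a}\qquad(0<a\le1).$$
Fix a forecast and let $b_p=b(a_p)_+$. When $a_p=0$, set $b_p=0$ and $d_{rp}/a_p=0$. The number $b_p$ is the part of the target $\gamma$ that we postpone to stage two, as a multiple of $d_{rp}$.

**Step 1: Inequalities.** The condition $\gamma\le\alpha_A$ is equivalent to
$$\gamma(1-\rho)\le(1-\gamma)(1+\sigma)^2. \tag{2}$$
We also have the identity
$$\Big((1+\sigma)^2-\frac{\sigma^2}{a}\Big)(1-a)=1-\frac{\big((1+\sigma)a-\sigma\big)^2}{a}.$$
Together with $b(a)\le b(1)=\gamma-\rho$ and $\gamma\ge\alpha_H\ge\rho$, these give
$$b_p(1-a_p)\le1-\gamma,\qquad b_p\le\gamma-\rho. \tag{3}$$
The condition $\gamma\le h_\kappa(a)$ rearranges to
$$b(a)\le\kappa(1-\rho)a\qquad(\omega\le a\le1). \tag{4}$$

Let
$$\tau=\max\Big\{\omega,\ \frac{2\rho(1-\gamma)}{\gamma(1-\rho)}\Big\}.$$
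The second term is at most $\sigma/(1+\sigma)$ because $\gamma\ge\alpha_H$, so $\tau\le1$. The tangent to the concave function $b$ at $\tau$ is $\psi+\lambda a$, where
$$\psi=\gamma(1-\rho)-\frac{2\rho(1-\gamma)}{\tau},\qquad \lambda=\frac{\rho(1-\gamma)}{\tau^2}.$$
We claim that
$$0\le\psi\le2(1-\gamma),\qquad (b_p-\psi)_+\le\lambda a_p,\qquad \psi+\lambda\omega\le\theta. \tag{5}$$
The choice of $\tau$ gives $\psi\ge0$. By (2) and $\tau\le1$, we have $\psi\le(1-\gamma)(1+2\sigma-\sigma^2)\le2(1-\gamma)$. The second claim follows from concavity. For the third, if $\tau=\omega$ then $\psi+\lambda\omega=b(\omega)\le\theta$ by (4). Otherwise $\psi=0$, and $\lambda=b(\tau)/\tau\le\kappa(1-\rho)=\theta/\omega$, again by (4).

**Step 2: A fractional plan.** Set
$$x_{rp}=\gamma u_{rp}+(\gamma-b_p)d_{rp},\qquad s_r(\varphi)=L\varphi+\sum_p(b_p-\varphi)_+\frac{d_{rp}}{a_p}.$$
The two terms of $s_r(\varphi)$ are the flexible reserve and the standby slots. Let $\varphi_r\in\{1-\gamma,\psi\}$ minimize $s_r(\varphi)$ over these two values, and write $s_r=s_r(\varphi_r)$.

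By (3), $(b_p-(1-\gamma))_+\le a_pb_p$. Comparing with $\varphi=1-\gamma$ gives
$$\sum_px_{rp}+s_r\le\gamma\sum_p(u_{rp}+d_{rp})+(1-\gamma)L\le L. \tag{6}$$
Comparing with $\varphi=\psi$ and using (5) gives
$$\sum_rs_r\le Lm\psi+\lambda\ell\beta n=Lm(\psi+\lambda\omega)\le\theta Lm. \tag{7}$$
For an outcome $z^*$, define second-stage targets
$$y_{rp}=a_p^*\,(b_p-\varphi_r)_+\frac{d_{rp}}{a_p}+\min(b_p,\varphi_r)\,d_{rp}^*.$$
Since $\sum_pd_{rp}^*\le L$, we have $\sum_py_{rp}\le s_r$. The function
$$\widetilde G_z(z^*)=\sum_{r,p}S_{rp}(x_{rp}+y_{rp})$$
is affine in $z^*$. Substituting $z$ for $z^*$ gives $y_{rp}=b_pd_{rp}$, so
$$\widetilde G_z(z)=\gamma\,v(z). \tag{8}$$

**Step 3: Rounding for one paper.** For each paper $p$ we construct disjoint random reviewer sets $X_p$ and $Y_p$. They have sizes at most $\ell_1$ and $\ell_2$ and marginals $x_{rp}$ and $y_{rp}$. The set $X_p$ is drawn without knowing $z^*$. We repeatedly use the fact that a vector in $[0,1]^m$ with sum at most an integer $k$ is the marginal vector of a random set of size at most $k$.

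If $b_p=0$, then $\sum_rx_{rp}=\gamma\ell(\rho+(1-\rho)a_p)\le\ell_1$ and all $y_{rp}$ vanish, so this fact suffices.

Suppose $b_p>0$. Draw a set $D$ of size $\ell$ with marginals $d_{rp}/a_p$. If $a_p<1$, also draw a set $U$ of size $\ell_1$ with marginals $u_{rp}/(1-a_p)$. With probability $\pi=1-\gamma(1-a_p)$, let $X_p$ be a uniformly random $\ell_1$-subset of $D$. Otherwise let $X_p=U$. Because $\pi\rho/a_p=\gamma-b_p$, the marginals are $x_{rp}$.

If $p$ does not advance, let $Y_p=\emptyset$. Otherwise let $O$ be the set of its $\ell$ oracle reviewers. Condition on $D$ and $U$, and put
$$t_r=(b_p-\varphi_r)_+\mathbf 1[r\in D]+\min(b_p,\varphi_r)\mathbf 1[r\in O].$$
The average of $t_r$ over $D$ is $y_{rp}$. It therefore suffices to give $Y_p$ the conditional marginals $t_r$.

We have $t_r\le b_p$. By (5), the two possible values of $\varphi_r$ differ by at most $1-\gamma$. So by (3),
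$$\sum_rt_r\le\ell\,(b_p+1-\gamma)\le\ell(1-\rho)=\ell_2. \tag{9}$$

Given $X_p$, the allowed sets $Y_p$ form a matroid with rank function $F\mapsto\min(\ell_2,|F\setminus X_p|)$. The polymatroid of a nonnegative combination of rank functions is the corresponding Minkowski combination of the matroid polytopes [17, Chapter 44]. Hence the marginals $t$ are achievable provided that, for every reviewer set $F$,
$$\sum_{r\in F}t_r\le\mathbb E\min(\ell_2,|F\setminus X_p|). \tag{10}$$

If $|F|\ge\ell$, the right side is $\ell_2$ and (9) applies.

If $|F|<\ell$, choose $F'$ with $F\cap D\subseteq F'\subseteq D$ and $|F'|=|F|$. When $X_p$ is drawn from $D$, the number $|F'\setminus X_p|$ is at most both $\ell_2$ and $|F\setminus X_p|$, and its mean is $(1-\rho)|F|$. So the right side of (10) is at least $\pi(1-\rho)|F|$. Finally, by (3),
$$\pi(1-\rho)=a_pb_p+1-\gamma\ge b_p.$$
This proves (10).

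**Step 4: Reviewer loads.** Carry out Step 3 independently for all papers. Call the pairs given by $X_p$ and $Y_p$ *requests*, and discard each request independently with probability $\delta=C_0\sqrt{(\log L)/L}$. The constant $C_0$ will depend only on $\theta$. By enlarging $C$, we may assume that $L$ is large and $\delta<1$.

Give reviewer $r$ the second-stage quota
$$c_r=\big\lfloor(1-\delta)s_r+\delta\theta L\big\rfloor$$
and the first-stage quota $L-c_r$. By (7), $\sum_rc_r\le\theta Lm=Lm-\ell_1n$. In each stage, grant all of a reviewer's surviving requests if they fit the quota, and grant none otherwise.

By (6) and $\sum_py_{rp}\le s_r$, each quota exceeds the expected number of surviving requests by at least $\delta\min(\theta,1-\theta)L-1$. Condition on one request being made and surviving. That reviewer's other requests in the same stage come from other papers. They are independent Bernoulli variables with total variance at most $L$. For large enough $C_0$, Bernstein's inequality shows that the request is granted with probability at least $1-1/L$.

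Let $A_0$ and $B_0$ be the granted requests of the two stages. They satisfy the hypotheses of Lemma 1, and neither $A_0$ nor $c$ depends on $z^*$. The sets $Y_p$ and $B_0$ are needed only in the analysis. We obtain property 2 of Lemma 2 for
$$G_z=(1-\delta)(1-1/L)\,\widetilde G_z .$$
By (8), property 1 holds with $(1-\delta)(1-1/L)\alpha^*$ in place of $\gamma$. Lemma 2 gives the theorem. ∎
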